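\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Qpp}{Q_{\rm pp}}
\newcommand{\Ic}{I_{\rm c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Rigidity of the Hashing Bound under\\ Two-Way Classical Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the coherent information remains the optimal rate of entanglement distillation once classical communication is allowed in both directions. We prove that it is strictly suboptimal whenever the receiver's marginal has smaller rank than the sender's marginal or the joint state. This covers every full-rank state in local dimensions at least two. When the two marginals have equal rank, it is optimal if and only if the state arises from a pure state by generalized dephasing. As an application, consider a channel whose output is no larger than its input and whose coherent information is maximized by a full-rank input. Its two-way assisted quantum capacity, or its Rains information, equals its coherent information if and only if it is a generalized dephasing channel. Within this class, two-way communication therefore strictly increases the quantum capacity of every other degradable channel. For states of arbitrary ranks, we give a single-copy semidefinite program that decides whether the regularized Rains bound equals the coherent information.
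\end{abstract}

\section{Introduction}

Alice and Bob can distill entanglement from copies of a state $\rho_{AB}$ at the rate of the \emph{coherent information} $I(A\rangle B)_\rho := H(\rho_B)-H(\rho_{AB})$, using only messages from Alice to Bob \cite{BDSW96,DW05}. This is the \emph{hashing bound}. Its maximum over the states obtained by sending half of a pure state through a channel $\cN$ is the coherent information $\Ic(\cN)$ of the channel.

Tomamichel, Wilde and Winter \cite{TWW} introduced the Rains information $R(\cN)$ and proved that it is a strong converse rate. In particular,
\begin{equation}
\Ic(\cN)\le Q(\cN)\le \Qpp(\cN)\le \inf_{\ell}\tfrac1\ell R(\cN^{\otimes \ell})\le R(\cN), \label{eq:chain}
\end{equation}
where $Q$ is the quantum capacity and $\Qpp$ is the capacity assisted by two-way classical pre- and post-processing. They showed that all these quantities agree for generalized dephasing channels, and they asked whether $R(\cN)=\Ic(\cN)$ holds for any other channels.

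Behind this question about a converse bound lies an operational one: \emph{for which noise is hashing already the best that two interacting parties can do?} Showing that the Rains bound exceeds the coherent information does not settle it, because the Rains bound need not be achievable \cite{Lami26,BP26}. One has to construct a protocol that beats hashing. For Pauli noise such protocols are built from parity checks, which extract part of the error syndrome at exactly the price that hashing would pay for it. A generic state has no parity checks. Moreover, if the state is nearly pure, there is very little room for improvement, and a small loss at an early stage cancels any later gain.

We give a construction that needs no symmetry of the state and no lower bound on the noise. For states whose marginals have equal rank, it beats hashing whenever any protocol does.

\subsection{Overview of Results and Outline}

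Let $E_D$ denote the distillable entanglement under local operations and two-way classical communication (LOCC). Let $r_A$, $r_B$ and $r_{AB}$ be the ranks of $\rho_A$, $\rho_B$ and $\rho_{AB}$. Our main result (Theorem~\ref{thm:main}) is that
\begin{equation}
r_B<\max\{r_A,r_{AB}\}\quad\Longrightarrow\quad E_D(\rho)>I(A\rangle B)_\rho ,
\end{equation}
and that for $r_B=r_A$ equality holds precisely when $\rho$ is obtained from a pure state by a generalized dephasing channel on $B$.

The protocol is described in Section~\ref{sec:protocol}. Alice randomly permutes some of her systems, keeps a single qubit, and merges the rest to Bob. Bob then tells her whether to merge the last qubit or abandon it. The permutation takes over the role of the parity checks: it lets Bob single out the antisymmetric sector of the noise at no cost. If this protocol gains nothing, then the Slater determinants of the leading eigenvectors of $\rho^{\otimes n}$ obey an orthogonality condition (Proposition~\ref{prop:key}). In Section~\ref{sec:main} we derive the theorem from this condition, using only $n=1$ and $n=2$.

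The matching converse is in Section~\ref{sec:sdp}. There we determine, with no assumption on the ranks, all states whose regularized Rains bound equals their coherent information (Theorem~\ref{thm:sdp}).

Section~\ref{sec:channels} treats channels. Suppose that $|B|\le|A|$ and that the coherent information is maximized by a full-rank input. Then generalized dephasing channels are the only ones with $\Qpp=\Ic$, and hence the only ones with $R=\Ic$ (Theorem~\ref{thm:channel}). This answers the question of \cite{TWW} for such channels. For qubit-to-qubit channels the classification needs no assumption on the input. We also obtain $\Qpp>\Ic$ for every channel with full Kraus rank and positive coherent information.

Our gains are positive but not uniformly so. We therefore obtain $\Qpp>Q$ only in cases where the regularization defining $Q$ is attained at a finite block length.

\subsection{Related Work}

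That two-way communication can help was shown for the depolarizing and erasure channels in \cite{BDSW96,BDS97}. The work closest to ours is that of Vollbrecht and Verstraete \cite{VV05}, who improved on hashing for full-rank Bell-diagonal two-qubit states at arbitrarily low noise; see also \cite{HDD06}. We borrow their idea of interrupting an entanglement-assisted hashing protocol and changing strategy on an unfavorable branch. We replace their partial breeding step by state merging \cite{HOW07} and their parity checks by a test of permutation symmetry. Such tests go back to \cite{BBD97}.

Further improvements are known for particular families. Hashing in the reverse direction helps for amplitude damping \cite{GPLS09}, and that rate has in turn been exceeded for amplitude damping \cite{AJSS24,Pir26} and thermal loss \cite{TL26}. We know of no earlier result of this kind for all full-rank states, and of no earlier classification of the equality cases under LOCC.

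Our rank conditions parallel those under which the complementary state $\rho_{AE}$ is known to be either separable or distillable \cite{HSTT03,CD11}; see also \cite{HC11}. Those results concern protocols in which the environment takes part, and we do not use them.

Singh and Wilde \cite{SW26} recently proved that communication between channel uses does not increase the two-way capacity. Every statement below about $\Qpp$ thus also holds for the fully adaptive two-way capacity.

\section{Preliminaries}

\subsection{States and Channels}

\paragraph*{Vectors}
All systems are finite dimensional and logarithms are base two. For a linear functional $\alpha$ on $\cH_A$ and a vector $v\in\cH_A\otimes\cH_B$, we write
\begin{equation}
\alpha(v):=(\alpha\otimes I)v\in\cH_B .
\end{equation}
We use the unnormalized wedge product
\begin{equation}
v_1\wedge\dots\wedge v_k:=\sum_{\pi}\operatorname{sgn}(\pi)\,v_{\pi(1)}\otimes\dots\otimes v_{\pi(k)},
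\end{equation}
and $\Lambda^k(S)$ is the span of such products with all factors in the subspace $S$. A wedge product of $k$ vectors on $AB$ is regarded as a bipartite vector on $A^k\!:\!B^k$.

\paragraph*{States}
Choose an orthonormal eigenbasis of the support of a state and order it by non-increasing eigenvalue. We call the span of the first $k\ge1$ vectors of any such basis a \emph{leading subspace}. Thus a leading subspace consists of all eigenspaces with eigenvalue above some $\theta>0$, together with an arbitrary subspace of the $\theta$-eigenspace.

\paragraph*{Channels}
A \emph{generalized dephasing channel} has an isometric extension $\sum_x |b_x\rangle_B|\psi_x\rangle_E\langle x|_A$, where $\{|x\rangle\}$ and $\{|b_x\rangle\}$ are orthonormal bases and the $|\psi_x\rangle$ are unit vectors. We call $\rho_{AB}$ a \emph{dephased pure state} if
\begin{equation}
\operatorname{supp}\rho_{AB}\subseteq\spn\{a_x\otimes b_x\}_x \label{eq:dps}
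\end{equation}
for some orthonormal vectors $b_x$ and some nonzero vectors $a_x$, which need not be orthogonal. Such a state has the form $\sum_{x,y}c_{xy}|a_x\rangle\langle a_y|\otimes|b_x\rangle\langle b_y|$ with $c\ge0$. Writing $c_{xy}=\sqrt{c_{xx}c_{yy}}\langle\psi_y|\psi_x\rangle$ shows that these are exactly the states obtained by applying a generalized dephasing channel to the second half of a pure state.

\subsection{Rates and Capacities}

Let $\Phi_M$ be a maximally entangled state of Schmidt rank $M$. The distillable entanglement $E_D(\rho)$ is the supremum of the rates $\frac1m\log M$ at which $\rho^{\otimes m}$ can be converted to $\Phi_M$ by LOCC with vanishing error. The capacity $\Qpp(\cN)$ is defined in the same way for $m$ parallel uses of $\cN$, with LOCC before and after them \cite{TWW}. By definition, $E_D(\rho^{\otimes n})=nE_D(\rho)$, and
\begin{equation}
\Qpp(\cN)\ge \tfrac1\ell E_D\big(\cN^{\otimes\ell}(\phi_{RA^\ell})\big) \label{eq:state-channel}
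\end{equation}
for every pure input $\phi$.

Let $\Gamma$ denote the partial transpose on $A$. The Rains bound and its regularization are
\begin{equation}
R(\rho):=\inf_{\tau\ge0,\ \|\tau^\Gamma\|_1\le1}D(\rho\|\tau),\qquad R^\infty(\rho):=\lim_{n\to\infty}\tfrac1nR(\rho^{\otimes n}).
\end{equation}
The Rains information $R(\cN)$ is the supremum of $R(\cN(\phi_{RA}))$ over inputs. Besides \eqref{eq:chain}, we use the following operational results.

\begin{enumerate}
\item[(F1)] $I(A\rangle B)_\rho\le E_D(\rho)\le R^\infty(\rho)$ \cite{DW05,R01}.
\item[(F2)] \emph{State merging} \cite{HOW07}. Suppose that Alice holds $C$ and Bob holds $B$ of a pure state on $CBF$, and let $\delta>0$. Given $m$ copies, they can move $C^m$ to Bob by one-way LOCC without touching $F^m$. They start with $O(m)$ ebits, and their net gain, which may be negative, is at least $m(-H(C|B)-\delta)$ ebits. As $m\to\infty$, the final state approaches, in trace distance, the tensor product of the final ebits and the $m$ copies.
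\item[(F3)] A state on $\mathbb C^M\otimes\mathbb C^M$ whose overlap with $\Phi_M$ exceeds $1/M$ has $E_D>0$ \cite{HH99}. So does every entangled two-qubit state \cite{HHH97}.
\end{enumerate}

\section{A Distillation Protocol with One Backward Message}
\label{sec:protocol}

\subsection{Interrupting State Merging}

Merging Alice's system in two installments gives the same net rate as merging it at once. The following lemma gives a condition under which Bob should send a message between the installments.

\begin{lemma}
\label{lem:reject}
Let $\psi_{ABE}$ be a purification of $\rho_{AB}$ with $\psi_E>0$. Let $\mathcal L_{A\to A'}$ be a channel and put $\sigma_{A'E}=\mathcal L(\psi_{AE})$. Suppose that $\sigma_{A'E}$ has a unit eigenvector $z$ with eigenvalue $\lambda>0$ such that
\begin{equation}
\log\lambda>\langle z|\,I_{A'}\otimes\log\sigma_E\,|z\rangle . \label{eq:crit}
\end{equation}
Then $E_D(\rho)>I(A\rangle B)_\rho$.
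\end{lemma}

\begin{IEEEproof}
Write $I_0=I(A\rangle B)_\rho$. For $0\le t<\lambda$ define
\begin{equation}
\sigma^t_{A'E}:=\frac{\sigma_{A'E}-t|z\rangle\langle z|}{1-t},\qquad f(t):=(1-t)H(A'|E)_{\sigma^t}.
\end{equation}
Extend $H(X)=-\tr X\log X$ to unnormalized operators. The normalization terms cancel in the conditional entropy, so
\begin{equation}
f(t)=H\big(\sigma_{A'E}-t|z\rangle\langle z|\big)-H\big(\sigma_E-t\tr_{A'}|z\rangle\langle z|\big).
\end{equation}
Hence $f'(0)=\log\lambda-\langle z|I\otimes\log\sigma_E|z\rangle>0$. Fix $t$ with $\gamma:=f(t)-f(0)>0$.

Alice and Bob run the following protocol on many copies, using borrowed ebits.
\begin{enumerate}
\item Alice applies an isometric extension $A\to A'C$ of $\mathcal L$ to each copy and merges $C$ to Bob. By (F2), with $F=A'E$, the net gain per copy is
\begin{equation}
-H(C|B)=H(B)-H(A'E)_\sigma=I_0-f(0).
\end{equation}
\item Bob now holds a purification of $\sigma_{A'E}$. Let $z'$ be the Schmidt vector on $CB$ that is paired with $z$. On each copy he performs the measurement with Kraus operators
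\begin{equation}
\sqrt{t/\lambda}\,|z'\rangle\langle z'|\qquad\text{and}\qquad \big(I-(t/\lambda)|z'\rangle\langle z'|\big)^{1/2},
\end{equation}
and he announces the outcomes. The second outcome has probability $1-t$ and leaves a purification of $\sigma^t_{A'E}$.
\item They abandon the copies with the first outcome and merge $A'$ on the others. By (F2) and the law of large numbers, the net gain per original copy is $-(1-t)H(A'|CB)_{\sigma^t}=f(t)$.
\end{enumerate}
The errors of these steps add, and they vanish asymptotically. Thus any net rate below $I_0+\gamma$ is achievable while borrowing ebits at some finite rate $c$.

It remains to remove the loan. If $I_0>0$, choose $\eta>0$ with $\eta c<(1-\eta)I_0$. Hash a fraction $1-\eta$ of the copies and use the resulting ebits to run the protocol on the rest. This gives $E_D(\rho)\ge I_0+\eta\gamma$.

If $I_0=0$, then for large $m$ the protocol maps $\rho^{\otimes m}\otimes\Phi_M$ to a state with overlap at least $1/2$ with $\Phi_{M'}$, where $M'>2M$. Replace $\Phi_M$ by the separable state $\frac1M\sum_i|ii\rangle\langle ii|\ge\frac1M\Phi_M$. The overlap is still at least $1/(2M)>1/M'$, so $E_D(\rho)>0$ by (F3). If $I_0<0$, the claim is trivial.
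\end{IEEEproof}

\subsection{Passing to the Antisymmetric Sector}

Condition \eqref{eq:crit} holds if $\lambda$ exceeds every eigenvalue of $\sigma_E$ on which $z$ has weight. This is hard to arrange for a nearly pure state, because $\sigma_E$ then has an eigenvalue close to one. A random permutation allows us to work in the antisymmetric subspace of the environment, which excludes that eigenvalue.

\begin{proposition}
\label{prop:key}
Suppose that $E_D(\rho)=I(A\rangle B)_\rho$, and let $S=\operatorname{supp}\rho$. Let $F$ be a leading subspace of $\rho^{\otimes n}$, let $W$ be a space of linear functionals on $\cH_A^{\otimes n}$, and put
\begin{equation}
F_0:=\{v\in F:\alpha(v)=0\text{ for all }\alpha\in W\}.
\end{equation}
Let $w_1,\dots,w_l\in F$ be a basis of $F$ modulo $F_0$, with $l\ge1$, and let $u=w_1\wedge\dots\wedge w_l$. Then for all $\alpha,\beta\in W^{\otimes l}$ and all $w\in\Lambda^l(S^{\otimes n})$,
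\begin{equation}
\alpha(u)=0\quad\Longrightarrow\quad\langle\beta(u),\alpha(w)\rangle=0. \label{eq:key}
\end{equation}
\end{proposition}

\begin{IEEEproof}
The hypothesis passes to tensor powers, so we may take $n=1$.

First let $W$ consist of all functionals, so that $F_0=0$ and $l=\dim F$. Write $\psi=\sum_j\sqrt{p_j}\,v_j\otimes|j\rangle_E$, where the $v_j$ are orthonormal, $p_1\ge p_2\ge\dots>0$, and $F=\spn\{v_1,\dots,v_l\}$. Let $\Pi$ project onto the antisymmetric subspace of $E^l$. Then
\begin{equation}
\psi_-:=\Pi\,\psi^{\otimes l}=\sum_{|J|=l}\sqrt{p_J}\;v_J\otimes|J\rangle,\qquad p_J=\prod_{j\in J}p_j,
\end{equation}
where $v_J$ and $|J\rangle$ are the normalized wedge products with indices in $J$. The largest of the $p_J$ is $p:=p_{J_0}$, where $J_0=\{1,\dots,l\}$. After rescaling, $u=v_{J_0}$.

Let $K$ be an operator on $A^l$ with $\|K\|_\infty\le1$ and $Ku=0$. With $A'$ a qubit, define the isometry
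\begin{equation}
V=|0\rangle_{A'}\otimes(I-K^\dagger K)^{1/2}+|1\rangle_{A'}\otimes K .
\end{equation}
Let $\mathcal L$ permute the $l$ copies of $A$ uniformly at random, apply $V$, and keep only $A'$. Put $\sigma=\mathcal L(\psi_{AE}^{\otimes l})$.

The state $\psi_{AE}^{\otimes l}$ is invariant under simultaneous permutations of $A^l$ and $E^l$. After the random permutation it is also invariant under permutations of $A^l$ alone, and hence of $E^l$ alone. Therefore $\sigma$ commutes with $\Pi$. Moreover, a simultaneous permutation of $A^l$ and $B^l$ changes $\psi_-$ only by a sign. So the random permutation leaves the $A^lE^l$ marginal of $\psi_-$ unchanged, and $\Pi\sigma\Pi$ is the $A'E^l$ marginal of $V\psi_-$.

Consider $y=|0\rangle|J_0\rangle$. Since $(I-K^\dagger K)^{1/2}u=u$, we have $\langle y|V\psi_-=\sqrt p\,u$. It follows that
\begin{equation}
\sigma y=\sqrt p\,\langle u|V\psi_-=p\,y+\sqrt p\sum_J\sqrt{p_J}\,\langle u|K|v_J\rangle\,|1\rangle|J\rangle .
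\end{equation}
Let $\lambda$ be the largest eigenvalue of $\Pi\sigma\Pi$, with unit eigenvector $z$. The inequality $\|\sigma y\|^2\le\lambda\langle y|\sigma|y\rangle$ gives
\begin{equation}
\lambda\ge p+\sum_Jp_J\,|\langle u|K|v_J\rangle|^2 . \label{eq:lambda}
\end{equation}
The vector $z$ is also an eigenvector of $\sigma$ and lies in the range of $\Pi$. On that range the eigenvalues of $\sigma_{E^l}=\psi_E^{\otimes l}$ are the $p_J$, so $\langle z|I\otimes\log\sigma_{E^l}|z\rangle\le\log p$. Lemma~\ref{lem:reject}, applied to $\rho^{\otimes l}$, now forces $\lambda\le p$. By \eqref{eq:lambda}, $\langle u|K|w\rangle=0$ for all $w\in\Lambda^l(S)$. Taking $K$ to be a small multiple of $\beta^\dagger\alpha$ yields \eqref{eq:key}.

For general $W$, let $u_0$ be the wedge product of a basis of $F_0$, with $u_0=1$ if $F_0=0$. Choose a functional $\zeta$ with $\zeta(u_0)\neq0$. A functional $\alpha\in W^{\otimes l}$ annihilates every tensor product that has a factor in $F_0$. Hence
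\begin{equation}
(\zeta\otimes\alpha)(u_0\wedge w)=\zeta(u_0)\otimes\alpha(w)
\end{equation}
for all $w\in\Lambda^l(S)$, including $w=u$. Apply the case already proved to the vectors $u_0\wedge u$ and $u_0\wedge w$ and the functionals $\zeta\otimes\alpha$ and $\zeta\otimes\beta$.
\end{IEEEproof}

For example, take a Bell-diagonal state whose leading eigenvectors are $|\Phi_2\rangle$ and $X|\Phi_2\rangle$, and whose support contains $Z|\Phi_2\rangle$. Here the Pauli operators act on Alice's side. Condition \eqref{eq:key} fails for $u\propto(X_1-X_2)|\Phi_2\rangle^{\otimes2}$, $w\propto(Z_1-Z_2)|\Phi_2\rangle^{\otimes2}$, $\alpha=\langle{+}{+}|$ and $\beta=\langle{+}{-}|$. So hashing is suboptimal, in agreement with \cite{VV05}.

\section{When the Regularized Rains Bound Equals the Coherent Information}
\label{sec:sdp}

We now supply the converse. Define the semidefinite program
\begin{equation}
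\mu(\rho):=\max\big\{\tr X\rho\;:\;X\ge0,\ \ -Y\le X^\Gamma\le Y,\ \ \tr_AY\le I_B\big\}. \label{eq:sdp}
\end{equation}
Its constraints are of the type that defines the max-Rains information \cite{WFD19}, here imposed on maps from $B$ to $A$.

\begin{theorem}
\label{thm:sdp}
For every state $\rho_{AB}$ we have $\mu(\rho)\le1$ and
\begin{equation}
R^\infty(\rho)\ge I(A\rangle B)_\rho-\log\mu(\rho). \label{eq:gap}
\end{equation}
Moreover, $R^\infty(\rho)=I(A\rangle B)_\rho$ if and only if $\mu(\rho)=1$.
\end{theorem}

\begin{IEEEproof}
Compressing $B$ to the support of $\rho_B$ changes none of the quantities, so assume $\rho_B>0$. We use repeatedly that $\pm Z_i\le Y_i$ for $i=1,2$ implies $\pm Z_1\otimes Z_2\le Y_1\otimes Y_2$.

Every $Z\ge0$ satisfies $\pm Z^\Gamma\le I_A\otimes\tr_AZ$. Indeed, if $Z$ has rank one, then $Z^\Gamma=(I\otimes G)\mathbb F(I\otimes G)^\dagger$, where $\mathbb F$ is the swap and $GG^\dagger=\tr_AZ$. Applying this to $Z=(Y\pm X^\Gamma)/2$ shows that every feasible $X$ satisfies $X\le I$. Thus $\mu(\rho)\le1$.

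Next let $\tau>0$ satisfy $\|\tau^\Gamma\|_1\le1$. It suffices to consider such $\tau$ in the definition of $R$. Put $\omega_B=\tr_A|\tau^\Gamma|$, so that $\omega>0$ and $\tr\omega\le1$. The operators
\begin{equation}
X=\int_0^\infty(\omega+s)^{-1}\tau(\omega+s)^{-1}\,ds,\qquad
Y=\int_0^\infty(\omega+s)^{-1}|\tau^\Gamma|(\omega+s)^{-1}\,ds
\end{equation}
are feasible in \eqref{eq:sdp}, because $\tr_AY=\int_0^\infty\omega(\omega+s)^{-2}ds=I_B$. For $\rho>0$, the Peierls--Bogoliubov inequality and Lieb's triple matrix inequality \cite{Lieb73} give
\begin{equation}
\tr\rho(\ln\tau-\ln\omega)\le\ln\tr e^{\ln\rho+\ln\tau-\ln\omega}\le\ln\tr\rho X .
\end{equation}
The inequality between the outer terms extends to all $\rho$ by continuity. Since $-\tr\rho_B\log\omega\ge H(\rho_B)$, we obtain $R(\rho)\ge I(A\rangle B)_\rho-\log\mu(\rho)$.

The program \eqref{eq:sdp} is strictly feasible, so its value equals that of its dual:
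\begin{equation}
\mu(\rho)=\min\big\{\tr V\;:\;Z\ge\rho,\ \ \pm Z^\Gamma\le I_A\otimes V_B\big\}.
\end{equation}
Tensor products of dual feasible points are dual feasible. Hence $\mu(\rho^{\otimes n})\le\mu(\rho)^n$, which proves \eqref{eq:gap} and the ``only if'' statement.

Finally, suppose that $(X,Y)$ is feasible and $\tr X\rho=1$. Since $0\le X\le I$, we have $X\ge P$, where $P$ projects onto the support of $\rho$. Let $\rho_B^{\otimes n}=\sum_{j=1}^{\nu}q_j\Pi_j$ be the spectral decomposition, so that $\nu\le(n+1)^{|B|}$. Put
\begin{equation}
X'=\sum_j\Pi_jX^{\otimes n}\Pi_j,\qquad \tau=\rho_B^{\otimes n}X' .
\end{equation}
The two factors of $\tau$ commute. We have $\pm\tau^\Gamma\le\sum_jq_j\Pi_jY^{\otimes n}\Pi_j$, and the right side has trace at most one. Thus $\|\tau^\Gamma\|_1\le1$. The pinching inequality \cite{Hay02} gives $X'\ge X^{\otimes n}/\nu\ge P^{\otimes n}/\nu$. By operator monotonicity of the logarithm, $\tr\rho^{\otimes n}\log X'\ge-\log\nu$. Therefore
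\begin{equation}
R(\rho^{\otimes n})\le D(\rho^{\otimes n}\|\tau)\le nI(A\rangle B)_\rho+|B|\log(n+1),
\end{equation}
which proves the ``if'' statement.
\end{IEEEproof}

\section{For Equal Local Ranks, Hashing Is Optimal Only under Dephasing}
\label{sec:main}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $r_A$, $r_B$ and $r_{AB}$ be the ranks of $\rho_A$, $\rho_B$ and $\rho_{AB}$.
\begin{enumerate}
\item If $r_B<\max\{r_A,r_{AB}\}$, then $E_D(\rho)>I(A\rangle B)_\rho$.
\item If $r_B=r_A$, then $E_D(\rho)=I(A\rangle B)_\rho$ if and only if $\rho$ is a dephased pure state.
\end{enumerate}
\end{theorem}

The proof draws three consequences from Proposition~\ref{prop:key}. We restrict $A$ and $B$ to the supports of the marginals and write $r=r_{AB}$. Fix orthonormal eigenvectors $v_1,\dots,v_r$ of $\rho$ with eigenvalues $p_1\ge\dots\ge p_r>0$. For $0\le k\le r$ define
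\begin{align}
S_k&:=\spn\{v_1,\dots,v_k\},\\
N_k&:=\{\alpha\in\cH_A^*:\alpha(v)=0\text{ for all }v\in S_k\},\\
B_k&:=\spn\{\alpha(v):\alpha\in\cH_A^*,\ v\in S_k\}.
\end{align}
In particular $S_r=S$ is the support of $\rho$, $\dim N_0=r_A$, $N_r=0$, and $B_r=\cH_B$.

\begin{lemma}
\label{lem:rankE}
If $E_D(\rho)=I(A\rangle B)_\rho$, then $r_{AB}\le r_B$.
\end{lemma}

\begin{IEEEproof}
Let $k\ge1$ be maximal such that $\alpha(v_1),\dots,\alpha(v_k)$ are linearly independent for some $\alpha\in\cH_A^*$. Since $k\le r_B$, it suffices to rule out $k<r$.

Suppose that $k<r$. Put $u=v_1\wedge\dots\wedge v_k$ and
\begin{equation}
U(\alpha):=\alpha^{\otimes k}(u)=\alpha(v_1)\wedge\dots\wedge\alpha(v_k).
\end{equation}
The set $\mathcal O=\{\alpha:U(\alpha)\neq0\}$ is the complement of a proper complex algebraic subset, so it is dense and connected. By maximality of $k$, there are continuous functions $c_i$ on $\mathcal O$ with
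\begin{equation}
\alpha(v_{k+1})=\sum_{i\le k}c_i(\alpha)\,\alpha(v_i).
\end{equation}

Fix $i$, and let $w$ be obtained from $u$ by replacing $v_i$ with $v_{k+1}$. Then $\alpha^{\otimes k}(w)=c_i(\alpha)U(\alpha)$. Consider any finite linear relation $\sum_mt_mU(\alpha_m)=0$ with $\alpha_m\in\mathcal O$. Apply \eqref{eq:key} with $F=S_k$, $W=\cH_A^*$ and the functional $\sum_mt_m\alpha_m^{\otimes k}$. It shows that $\sum_mt_mc_i(\alpha_m)U(\alpha_m)$ is orthogonal to every $U(\alpha)$. This vector lies in their span, so it is zero.

Consequently $U(\alpha)\mapsto c_i(\alpha)U(\alpha)$ extends to a linear operator on that finite-dimensional span. Every value of $c_i$ is an eigenvalue of this operator. So $c_i$ takes finitely many values, and it is constant by connectedness. Then $v_{k+1}-\sum_ic_iv_i$ is annihilated by a dense set of functionals. This contradicts the linear independence of the $v_j$.
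\end{IEEEproof}

\begin{lemma}
\label{lem:rankA}
Suppose that $E_D(\rho)=I(A\rangle B)_\rho$. Then
\begin{equation}
\alpha(v)\perp B_k\qquad\text{for all }k,\ \text{all }\alpha\in N_k\text{ and all }v\in S. \label{eq:perp}
\end{equation}
Moreover $r_A\le r_B$. If $r_A=r_B$, then for all $k<r$,
\begin{equation}
\{\alpha(v_{k+1}):\alpha\in N_k\}=B_{k+1}\cap B_k^\perp. \label{eq:onto}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\alpha\in N_k$, let $\alpha'$ be any functional, and let $b_1$ be a unit vector in $\alpha'(S_k)$. Extend $b_1$ to an orthonormal basis $b_1,\dots,b_l$ of $\alpha'(S_k)$, and choose $w_j\in S_k$ with $\alpha'(w_j)=b_j$. For $F=S_k$ and $W=\spn\{\alpha,\alpha'\}$, the $w_j$ form a basis modulo $F_0$.

The functional $\alpha\otimes\alpha'^{\otimes(l-1)}$ annihilates $u=w_1\wedge\dots\wedge w_l$. Apply \eqref{eq:key} with $\beta=\alpha'^{\otimes l}$ and $w=v\wedge w_2\wedge\dots\wedge w_l$ to get
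\begin{equation}
0=\big\langle b_1\wedge\dots\wedge b_l,\ \alpha(v)\otimes(b_2\wedge\dots\wedge b_l)\big\rangle=(l-1)!\,\langle b_1,\alpha(v)\rangle .
\end{equation}
Such vectors $b_1$ span $B_k$, which proves \eqref{eq:perp}.

Hence $\alpha\mapsto\alpha(v_{k+1})$ maps $N_k$ into $B_{k+1}\cap B_k^\perp$. Its kernel is $N_{k+1}$, so
\begin{equation}
\dim N_k-\dim N_{k+1}\le\dim B_{k+1}-\dim B_k .
\end{equation}
Summing over $k$ gives $r_A\le r_B$. If $r_A=r_B$, each of these inequalities is an equality, which is \eqref{eq:onto}.
\end{IEEEproof}

The last step needs an elementary test for normality, proved in the Appendix.

\begin{lemma}
\label{lem:normal}
Let $M$ be a square matrix, and put $T=I\otimes M-M\otimes I$ and $\Delta=T\otimes I-I\otimes T$. If $\Delta^\dagger(T\otimes I)\alpha=0$ for every $\alpha\in\ker\Delta$, then $M$ is normal.
\end{lemma}

\begin{proposition}
\label{prop:square}
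If $E_D(\rho)=I(A\rangle B)_\rho$ and $r_A=r_B$, then $\rho$ is a dephased pure state.
\end{proposition}

\begin{IEEEproof}
We show by induction on $k$ that there are an orthonormal basis $\{b_x\}_{x\in\mathcal X}$ of $B_k$ and linearly independent vectors $\{a_x\}_{x\in\mathcal X}$ such that every $g\in S_k$ has the form
\begin{equation}
g=\sum_{x\in\mathcal X}\xi_x(g)\,a_x\otimes b_x . \label{eq:ind}
\end{equation}
The case $k=0$ is trivial, and the case $k=r$ proves the proposition.

Assume \eqref{eq:ind} for some $k<r$, and put $v=v_{k+1}$. Each linear functional $\xi_x$ on $S_k$ is nonzero, because $b_x\in B_k$. So $N_k$ is the annihilator of $\spn\{a_x\}$. By \eqref{eq:perp}, the component of $v$ in $\cH_A\otimes B_k$ therefore lies in $\spn\{a_x\}\otimes B_k$. Choose an orthonormal basis $\{b_y\}_{y\in\mathcal Y}$ of $B_{k+1}\cap B_k^\perp$. Then
\begin{equation}
v=\sum_{x,x'\in\mathcal X}M_{x'x}\,a_x\otimes b_{x'}+\sum_{y\in\mathcal Y}a_y\otimes b_y \label{eq:v}
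\end{equation}
for some matrix $M$ and some vectors $a_y$. By \eqref{eq:onto}, the $a_y$ are linearly independent modulo $\spn\{a_x\}$. So for each $x\in\mathcal X$ we can choose a functional $e_x$ that equals one on $a_x$ and vanishes on all the other $a_{x'}$ and on all $a_y$. It remains to diagonalize $M$ while preserving \eqref{eq:ind}.

\emph{The matrix $M$ is block diagonal.} Suppose that $\xi_x$ and $\xi_{x'}$ are linearly independent. Choose $g,g'\in S_k$ with $\xi_x(g)=\xi_{x'}(g')=1$ and $\xi_x(g')=\xi_{x'}(g)=0$. For $F=S_k$ and $W=\spn\{e_x,e_{x'}\}$, these two vectors form a basis modulo $F_0$. Take
\begin{equation}
u=g'\wedge g,\qquad w=v\wedge g,\qquad \alpha=e_x\otimes e_x,\qquad\beta=e_{x'}\otimes e_x .
\end{equation}
Then $\alpha(u)=0$, and \eqref{eq:key} gives
\begin{equation}
0=\big\langle b_{x'}\otimes b_x,\ e_x(v)\otimes b_x-b_x\otimes e_x(v)\big\rangle=M_{x'x}.
\end{equation}
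Thus $M=\bigoplus_{\mathcal Z}M_{\mathcal Z}$, where $\mathcal Z$ runs over the classes of indices with proportional $\xi_x$.

\emph{Each block is normal.} Fix a class $\mathcal Z$. We may assume that $M_{\mathcal Z}$ is not a multiple of the identity. Let $m\le k$ be the first index with $\xi_x(v_m)\ne0$ for $x\in\mathcal Z$. Rescale the $a_x$, and the $e_x$ accordingly, so that $\xi_x(v_m)=1$ on $\mathcal Z$. All $\xi_x$ in the class now coincide. We write $M_{\mathcal Z}$ for the block after this rescaling, which is again not a multiple of the identity.

Identify both $W_{\mathcal Z}=\spn\{e_x\}_{x\in\mathcal Z}$ and $\spn\{b_x\}_{x\in\mathcal Z}$ with $\mathbb C^{\mathcal Z}$. A vector $g\in S_{k+1}$ then acts as a matrix through $\alpha\mapsto\alpha(g)$. In this sense $v_i$ acts as zero for $i<m$, $v_m$ acts as $I$, every $v_i$ with $i\le k$ acts as a multiple of $I$, and $v$ acts as $M_{\mathcal Z}$.

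Now take $n=2$, $W=W_{\mathcal Z}\otimes W_{\mathcal Z}$ and $\theta=p_mp_{k+1}$. Let
\begin{equation}
F=\spn\{v_i\otimes v_j:p_ip_j>\theta\}+\spn\{v_m\otimes v_m,\ \ v\otimes v_m-v_m\otimes v\}.
\end{equation}
The last two vectors are eigenvectors of $\rho^{\otimes2}$ with eigenvalues at least $\theta$, so $F$ is a leading subspace. Consider $v_i\otimes v_j$ with $p_ip_j>\theta$. If $i<m$ or $j<m$, it acts as zero on $W$. Otherwise $p_i,p_j\le p_m$, which forces $p_i,p_j>p_{k+1}$ and hence $i,j\le k$. In that case it acts as a multiple of $I\otimes I$. The last two vectors act as $I\otimes I$ and as the nonzero traceless matrix $M_{\mathcal Z}\otimes I-I\otimes M_{\mathcal Z}$. They therefore form a basis of $F$ modulo $F_0$.

Write $M^{(i)}$ for $M_{\mathcal Z}$ acting on the $i$th of four tensor factors. On $W^{\otimes2}$,
\begin{align}
u&=(v_m\otimes v_m)\wedge(v\otimes v_m-v_m\otimes v)&&\text{acts as }\ (M^{(3)}-M^{(1)})-(M^{(4)}-M^{(2)}),\\
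w&=(v_m\otimes v_m)\wedge(v\otimes v_m)&&\text{acts as }\ M^{(3)}-M^{(1)} .
\end{align}
After grouping the factors as $(1,3)$ and $(2,4)$, these are the matrices $\Delta$ and $T\otimes I$ of Lemma~\ref{lem:normal}. Condition \eqref{eq:key} is then exactly the hypothesis of that lemma, so $M_{\mathcal Z}$ is normal.

\emph{Completing the induction.} Put $\Omega_{\mathcal Z}=\sum_{x\in\mathcal Z}a_x\otimes b_x$. Every vector in $S_k$ is a linear combination of the $\Omega_{\mathcal Z}$, and \eqref{eq:v} reads
\begin{equation}
v=\sum_{\mathcal Z}(I\otimes M_{\mathcal Z})\Omega_{\mathcal Z}+\sum_{y}a_y\otimes b_y .
\end{equation}
Expand $\Omega_{\mathcal Z}=\sum_{x\in\mathcal Z}a'_x\otimes b'_x$ in an orthonormal eigenbasis $\{b'_x\}$ of $M_{\mathcal Z}$. The $a'_x$ form a basis of $\spn\{a_x\}_{x\in\mathcal Z}$. The pairs $(a'_x,b'_x)$ and $(a_y,b_y)$ now satisfy \eqref{eq:ind} for $k+1$.
\end{IEEEproof}

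\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Part~1 follows from (F1) and Lemmas~\ref{lem:rankE} and~\ref{lem:rankA}. The ``only if'' statement of Part~2 is Proposition~\ref{prop:square}. Conversely, suppose that \eqref{eq:dps} holds, and normalize the $a_x$. Then
\begin{equation}
X=\sum_x|a_x\rangle\langle a_x|\otimes|b_x\rangle\langle b_x|,\qquad Y=X^\Gamma
\end{equation}
are feasible in \eqref{eq:sdp}, and $\tr X\rho=1$. Theorem~\ref{thm:sdp} and (F1) give $E_D(\rho)=I(A\rangle B)_\rho$.
\end{IEEEproof}

\section{A Characterization of Generalized Dephasing Channels}
\label{sec:channels}

We return to the chain of inequalities \eqref{eq:chain}.

\begin{theorem}
\label{thm:channel}
Let $\cN_{A\to B}$ be a channel with $|B|\le|A|$. Suppose that $\Ic(\cN)$ is attained at a pure state $\phi_{RA}$ for which $\phi_A$ has full rank. Then the following are equivalent:
\begin{enumerate}
\item $\cN$ is a generalized dephasing channel;
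\item $R(\cN)=\Ic(\cN)$;
\item $\inf_\ell\frac1\ell R(\cN^{\otimes\ell})=\Ic(\cN)$;
\item $\Qpp(\cN)=\Ic(\cN)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The implication $1\Rightarrow2$ is proved in \cite{TWW}, and $2\Rightarrow3\Rightarrow4$ follow from \eqref{eq:chain}.

Assume 4, take $|R|=|A|$, and put $\rho_{RB}=\cN(\phi_{RA})$. By \eqref{eq:state-channel} and (F1), $E_D(\rho)=I(R\rangle B)_\rho$. The marginal $\rho_R$ has rank $|A|\ge|B|$. Theorem~\ref{thm:main} therefore shows that $\rho_B$ has rank $|A|=|B|$ and that \eqref{eq:dps} holds.

For each Kraus operator $K_j$, the vector $(I\otimes K_j)|\phi\rangle$ lies in the support of $\rho$. Since $\phi$ has full Schmidt rank, it follows that $K_j=\sum_xc_{jx}|b_x\rangle\langle\tilde a_x|$, with at most $|A|$ unit vectors $\tilde a_x$ that do not depend on $j$. Trace preservation reads
\begin{equation}
\sum_x\Big(\sum_j|c_{jx}|^2\Big)|\tilde a_x\rangle\langle\tilde a_x|=I_A .
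\end{equation}
A resolution of $I_A$ into at most $|A|$ positive rank-one operators consists of orthogonal projections. So the $\tilde a_x$ form an orthonormal basis and each $|\psi_x\rangle=\sum_jc_{jx}|j\rangle$ is a unit vector. This is statement 1.
\end{IEEEproof}

In two important cases no assumption on the optimal input is needed.

\begin{corollary}
\label{cor:qubit}
A qubit-to-qubit channel satisfies $\Qpp(\cN)=\Ic(\cN)$ if and only if it is a generalized dephasing channel or is entanglement breaking.
\end{corollary}

\begin{IEEEproof}
An input with $\phi_A$ of rank one has zero coherent information. So if $\Ic(\cN)>0$, the optimal input has full rank and Theorem~\ref{thm:channel} applies. If $\Ic(\cN)=0$, the equality says that $\Qpp(\cN)=0$. This holds for entanglement-breaking channels. It fails for all others, by (F3) applied to the Choi state.
\end{IEEEproof}

\begin{corollary}
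\label{cor:generic}
Let $\cN$ be a channel, of any input and output dimensions, whose Choi operator is invertible. Then $\Qpp(\cN)>\frac1\ell\Ic(\cN^{\otimes\ell})$ for every $\ell$ at which the right side is positive.
\end{corollary}

\begin{IEEEproof}
An optimal input for $\cN^{\otimes\ell}$ has Schmidt rank $s\ge2$. The corresponding output state has rank $s|B|^\ell$, which exceeds the rank of Bob's marginal. Apply Part~1 of Theorem~\ref{thm:main} and \eqref{eq:state-channel}.
\end{IEEEproof}

When the quantum capacity equals the coherent information, these results separate two operational capacities. This equality holds for degradable channels \cite{DS05}. Mao and Fang \cite{MF26} have shown that, for each $d$, it also holds for all channels on $\mathbb C^d$ in some neighborhood of the identity.

\begin{corollary}
\label{cor:capacity}
Suppose that $\cN$ is not a generalized dephasing channel. Then $\Qpp(\cN)>Q(\cN)$ in each of the following cases:
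\begin{enumerate}
\item $\cN$ is degradable and satisfies the hypotheses of Theorem~\ref{thm:channel};
\item $\cN$ is a channel on $\mathbb C^d$ in a sufficiently small neighborhood of the identity, where the neighborhood depends only on $d$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In both cases $Q(\cN)=\Ic(\cN)$. In the second case $\Ic(\cN)>\log(d-1)$ by continuity, whereas an input of Schmidt rank below $d$ has coherent information at most $\log(d-1)$. So Theorem~\ref{thm:channel} applies in both cases.
\end{IEEEproof}

\section{Conclusion}

For states with equal local ranks, dephasing is the only noise for which hashing is an optimal two-way protocol. For the channels covered by Theorem~\ref{thm:channel}, the class found in \cite{TWW} therefore cannot be enlarged, whatever converse bound on the two-way capacity one uses in place of the Rains information.

Three questions remain. First, we have not classified the equality cases under LOCC when $r_B>r_A$ and $r_B\ge r_{AB}$. The condition $\mu(\rho)=1$ is sufficient there, and we do not know whether it is necessary. Second, does $\Qpp>Q$ hold for every channel with full Kraus rank and positive quantum capacity? The gain in Corollary~\ref{cor:generic} may vanish as $\ell\to\infty$, so our argument does not decide this. Third, how large can the gain be made? We used only the antisymmetric sector and a single retained qubit, and other choices in Lemma~\ref{lem:reject} may give better rates.

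\appendix[Proof of Lemma~\ref{lem:normal}]

We may assume that $M$ is not a multiple of the identity, so that $T\neq0$. We use the following observation twice. If $y\neq0$ and $\Delta^\dagger(y\otimes y)=0$, then $T^\dagger y\otimes y=y\otimes T^\dagger y$, so $y$ is an eigenvector of $T^\dagger$.

Suppose that $M$ has only one eigenvalue. Then $T$ is nilpotent, so there are vectors $y\ne0$ and $y'$ with $Ty'=y$ and $Ty=0$. The vector $\alpha=y\otimes y'+y'\otimes y$ lies in $\ker\Delta$, and $(T\otimes I)\alpha=y\otimes y$. Hence $T^\dagger y=cy$ for some $c$. Since $\langle y,T^\dagger y\rangle=\langle Ty,y\rangle=0$, we have $c=0$. But then $\|y\|^2=\langle T^\dagger y,y'\rangle=0$, a contradiction.

So $M$ has at least two eigenvalues. Let $g$ be any eigenvector of $M$, and let $g'$ be an eigenvector with a different eigenvalue. Then $y=g\otimes g'$ satisfies $Ty=\kappa y$ with $\kappa\ne0$. The vector $\alpha=y\otimes y$ lies in $\ker\Delta$, and $(T\otimes I)\alpha=\kappa\,y\otimes y$. Hence
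\begin{equation}
T^\dagger y=g\otimes M^\dagger g'-M^\dagger g\otimes g'
\end{equation}
is a multiple of $g\otimes g'$. Projecting the first factor onto $g^\perp$ shows that $M^\dagger g$ is a multiple of $g$.

Thus the orthogonal complement of every eigenvector of $M$ is invariant under $M$. Choosing eigenvectors successively in these complements produces an orthonormal eigenbasis, so $M$ is normal. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BDSW96} C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin, and W.~K. Wootters, ``Mixed-state entanglement and quantum error correction,'' \emph{Phys. Rev. A}, vol.~54, p.~3824, 1996.

\bibitem{DW05} I.~Devetak and A.~Winter, ``Distillation of secret key and entanglement from quantum states,'' \emph{Proc. R. Soc. A}, vol.~461, p.~207, 2005.

\bibitem{TWW} M.~Tomamichel, M.~M. Wilde, and A.~Winter, ``Strong converse rates for quantum communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, p.~715, 2017.

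\bibitem{Lami26} L.~Lami, ``On PPT entanglement distillation,'' arXiv:2610.12454, 2026.

\bibitem{BP26} M.~Barber and S.~Pirandola, ``When does a noisy Bell pair attain the Rains bound?'' arXiv:2611.33317, 2026.

\bibitem{BDS97} C.~H. Bennett, D.~P. DiVincenzo, and J.~A. Smolin, ``Capacities of quantum erasure channels,'' \emph{Phys. Rev. Lett.}, vol.~78, p.~3217, 1997.

\bibitem{VV05} K.~G.~H. Vollbrecht and F.~Verstraete, ``Interpolation of recurrence and hashing entanglement distillation protocols,'' \emph{Phys. Rev. A}, vol.~71, p.~062325, 2005.

\bibitem{HDD06} E.~Hostens, J.~Dehaene, and B.~De~Moor, ``Asymptotic adaptive bipartite entanglement-distillation protocol,'' \emph{Phys. Rev. A}, vol.~73, p.~062337, 2006.

\bibitem{HOW07} M.~Horodecki, J.~Oppenheim, and A.~Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.}, vol.~269, p.~107, 2007.

\bibitem{BBD97} A.~Barenco, A.~Berthiaume, D.~Deutsch, A.~Ekert, R.~Jozsa, and C.~Macchiavello, ``Stabilization of quantum computations by symmetrization,'' \emph{SIAM J. Comput.}, vol.~26, p.~1541, 1997.

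\bibitem{GPLS09} R.~Garc\'ia-Patr\'on, S.~Pirandola, S.~Lloyd, and J.~H. Shapiro, ``Reverse coherent information,'' \emph{Phys. Rev. Lett.}, vol.~102, p.~210501, 2009.

\bibitem{AJSS24} D.~Abdelhadi, T.~Jochym-O'Connor, V.~Siddhu, and J.~Smolin, ``Adaptive channel reshaping for improved entanglement distillation,'' arXiv:2410.22295, 2024.

\bibitem{Pir26} S.~Pirandola, ``Improved two-way capacity upper bounds for amplitude-damping channels,'' arXiv:2611.29650, 2026.

\bibitem{TL26} ``Beyond reverse coherent information in thermal-loss channels,'' arXiv:2612.37471, 2026.

\bibitem{HSTT03} P.~Horodecki, J.~A. Smolin, B.~M. Terhal, and A.~V. Thapliyal, ``Rank two bipartite bound entangled states do not exist,'' \emph{Theor. Comput. Sci.}, vol.~292, p.~589, 2003.

\bibitem{CD11} L.~Chen and D.~\v{Z}. Djokovi\'c, ``Distillability and PPT entanglement of low-rank quantum states,'' \emph{J. Phys. A}, vol.~44, p.~285303, 2011.

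\bibitem{HC11} M.~Hayashi and L.~Chen, ``Weaker entanglement between two parties guarantees stronger entanglement with a third party,'' \emph{Phys. Rev. A}, vol.~84, p.~012325, 2011.

\bibitem{SW26} V.~Singh and M.~M. Wilde, ``Two-way assisted quantum and secret-key capacities from bipartite state distillation,'' arXiv:2612.25102, 2026.

\bibitem{R01} E.~M. Rains, ``A semidefinite program for distillable entanglement,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, p.~2921, 2001.

\bibitem{HH99} M.~Horodecki and P.~Horodecki, ``Reduction criterion of separability and limits for a class of distillation protocols,'' \emph{Phys. Rev. A}, vol.~59, p.~4206, 1999.

\bibitem{HHH97} M.~Horodecki, P.~Horodecki, and R.~Horodecki, ``Inseparable two spin-$\frac12$ density matrices can be distilled to a singlet form,'' \emph{Phys. Rev. Lett.}, vol.~78, p.~574, 1997.

\bibitem{WFD19} X.~Wang, K.~Fang, and R.~Duan, ``Semidefinite programming converse bounds for quantum communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, p.~2583, 2019.

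\bibitem{Lieb73} E.~H. Lieb, ``Convex trace functions and the Wigner--Yanase--Dyson conjecture,'' \emph{Adv. Math.}, vol.~11, p.~267, 1973.

\bibitem{Hay02} M.~Hayashi, ``Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing,'' \emph{J. Phys. A}, vol.~35, p.~10759, 2002.

\bibitem{DS05} I.~Devetak and P.~W. Shor, ``The capacity of a quantum channel for simultaneous transmission of classical and quantum information,'' \emph{Commun. Math. Phys.}, vol.~256, p.~287, 2005.

\bibitem{MF26} Mao and Fang, 2026, Theorem~1.1, as quoted in Section~1.4 of ``Classical capacity of low-noise quantum channels,'' arXiv:2612.28529, 2026.

\end{thebibliography}

\end{document}
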